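\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Subgraph Problems on $G(n,n^{-\alpha})$ with Irrational $\alpha\in(0,1)$ Are Fixed-Parameter Intractable Unless Juntas Are Easy to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several W[1]-complete problems, among them weighted $d$-CNF satisfiability and $k$-clique, are fixed-parameter tractable on natural random instances whose distribution does not depend on the parameter. We show that, under a standard assumption from learning theory, this fails for densest $k$-subgraph and subgraph isomorphism on Erd\H{o}s--R\'enyi graphs.

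Fix any irrational $\alpha\in(0,1)$. With high probability, no $k$ vertices of $G(n,n^{-\alpha})$ span more than $k/\alpha$ edges. We prove that this cannot be certified in time $f(k)n^{O(1)}$ unless juntas and noisy sparse parities can be learned in fixed-parameter time. The same holds for detecting a planted subgraph, and for finding a prescribed subgraph that is present with high probability. Without any assumption, we prove that the certification problem is complete for the refutation of over-constrained random constraint problems with independent table entries. Finally, for Diophantine $\alpha$, a certification algorithm that runs in time $2^{k^{O(1)}}n^{O(1)}$ and works for $k\le(\log n)^{\varepsilon}$ would solve learning with errors in subexponential time.
\end{abstract}

\section{Introduction}
W[1]-hardness is the usual evidence that a parameterized problem has no algorithm with running time $f(k)n^{O(1)}$ \cite{DF}. It concerns the worst case, and it has been difficult to point to natural random instances on which the hardness persists.

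Gao \cite{Gao} proved that WEIGHTED $d$-SAT is fixed-parameter tractable with high probability on random formulas with non-monotone clauses, and raised the challenge of finding a natural distribution whose typical instances are hard. Fountoulakis, Friedrich and Hermelin \cite{FFH} proved that $k$-clique is fixed-parameter tractable on average on $G(n,p)$ for essentially every $p=p(n)$, and asked which other W[1]-hard problems behave in this way. In both papers the distribution is fixed first, and the parameter is chosen afterwards. This order helps the algorithm. For example, the number of cliques of all sizes in $G(n,n^{-\alpha})$ is bounded by one polynomial, so a larger $k$ creates no further work.

In this work we show that one fixed Erd\H{o}s--R\'enyi distribution is nevertheless enough to make other W[1]-hard problems intractable. Fix $\alpha\in(0,1)$ and let $p=n^{-\alpha}$. Call a graph $H$ \textbf{forbidden} if $v(H)<\alpha e(H)$, and \textbf{abundant} if every nonempty set $S$ of its vertices spans fewer than $|S|/\alpha$ edges. With high probability, $G(n,p)$ avoids a given forbidden graph and contains a given abundant graph \cite{Bol}. Our main result is the following; the three tasks are defined precisely in Section 2.

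\begin{theorem}\label{th-main}
Let $\alpha\in(0,1)$ be irrational. Suppose that one of the following tasks is fixed-parameter tractable on $G\sim G(n,n^{-\alpha})$, with $H$ as the parameter:
\begin{enumerate}
\item[(a)] for forbidden $H$, certifying that $G$ contains no copy of $H$;
\item[(b)] for forbidden $H$, detecting a randomly planted copy of $H$;
\item[(c)] for abundant $H$, finding a copy of $H$.
\end{enumerate}
Then there is a constant $C$ such that, for every $w$, both $w$-juntas and $w$-sparse parities with any constant noise rate below $1/2$ can be learned from uniform examples on $m$ variables in time $O(m^{C})$.
\end{theorem}

Whether these learning problems have such algorithms is a long-standing question. The known algorithms take time $m^{\Omega(w)}$ \cite{MOS,Val}. An algorithm for DENSEST $k$-SUBGRAPH or SUBGRAPH ISOMORPHISM that is always correct and has fixed-parameter running time on typical inputs, as in \cite{Gao,FFH}, performs task (a). So Theorem \ref{th-main} conditionally separates both problems from $k$-clique on the same distribution. We know of no earlier reduction from a standard assumption to either problem on an Erd\H{o}s--R\'enyi distribution that is independent of the parameter.

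The appendices contain two further results. Appendix A shows, unconditionally and for every irrational $\alpha\in(0,1)$, that task (a) is fixed-parameter tractable if and only if all over-constrained random constraint problems with independent table entries can be refuted in fixed-parameter time. In particular all these values of $\alpha$ are equivalent, and an algorithm for any one of them refutes over-constrained formulas from the generalized model of \cite{Gao}. Appendix B lets $k$ grow slowly with $n$. For Diophantine $\alpha$ it rules out time $2^{k^{O(1)}}n^{O(1)}$, unless learning with errors has a subexponential algorithm.

Section 2 describes the random models and earlier work. Section 3 presents the reduction EMBED, which writes a random constraint problem into $G(n,p)$. Section 4 proves Theorem \ref{th-main}, and Section 5 discusses what remains open.

\section{Preliminaries and Random Models}
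Throughout, $\alpha\in(0,1)$ is a fixed irrational number, $p=n^{-\alpha}$, and $\log$ is to base 2. ``With high probability'' means with probability $1-o(1)$.

We call a task \textbf{fixed-parameter tractable} if there is a constant $C$ such that, for each value of the parameter, some randomized algorithm performs it in time $O(n^C)$ for all large $n$. The hidden constant may depend on the parameter, and $C$ may depend on $\alpha$. Algorithms may use fixed real constants such as $\alpha$ and toss coins with the corresponding biases. For constants such as $1/\sqrt2$, fair coins simulate this with negligible error.

\subsection{Subgraph Problems on a Random Graph}
A \textbf{refuter} either declares that its input has no solution or gives up. It is never wrong, on any input, and it makes the declaration with probability at least $1/2$ on a random input.

\begin{problem}[Refutation]
For a forbidden $H$, refute that $G\sim G(n,p)$ contains $H$.
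\end{problem}
\begin{problem}[Detection]
For a forbidden $H$, accept $G(n,p)$ with probability $o(1)$, and accept the union of $G(n,p)$ and a uniformly placed copy of $H$ with probability at least $1/2$.
\end{problem}
\begin{problem}[Search]
For an abundant $H$, find a copy of $H$ in $G(n,p)$ with probability at least $1/2$.
\end{problem}

A refuter for the statement ``some $k$ vertices span more than $k/\alpha$ edges'' solves Problem 1 for all forbidden graphs on $k$ vertices. This statement is a weighted 2-CNF problem with two weights. Take the clause $\overline{x}_e\vee y_u$ for each edge $e$ and each endpoint $u$ of $e$, and ask for $k$ true $y$-variables and more than $k/\alpha$ true $x$-variables. Marx \cite{Marx} proved that weighted satisfiability is W[1]-complete for clauses of this form.

Grohe \cite{Grohe} showed that all first-order properties are fixed-parameter tractable on average when $p\le n^{-1+o(1)}$. Dreier and Rossmanith \cite{DR} proved hardness of first-order model checking at larger densities, when an adversary may color the vertices. Theorem \ref{th-main} needs no colors and only existential sentences. Lower bounds for subgraph isomorphism on random graphs whose densities are tuned to the pattern are known for constant-depth circuits \cite{Ros,LRR}. Reductions from worst-case problems are known for counting cliques \cite{BBB} and for $k$-SUM \cite{BSV}. The hardness of detecting dense subgraphs of growing size in $G(n,n^{-\alpha})$ is a conjecture that goes back to \cite{BCCFV}.

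\subsection{Random Constraint Problems}
The following model is a hypergraph version of the weighted random graphs of \cite{LRR}.

\begin{definition}
A \textbf{template} $\T$ consists of finitely many variables $u$, with exponents $\beta_u>0$, and finitely many constraints $e$, with exponents $\gamma_e>0$. Each constraint is a nonempty set of variables. In a random instance of size $n$, variable $u$ has a domain of size $\lceil n^{\beta_u}\rceil$, and the table of $e$ contains each tuple independently with probability $n^{-\gamma_e}$. A solution is an assignment whose restriction to each constraint lies in its table. We write
\[
\Delta(\T)=\sum_u\beta_u-\sum_e\gamma_e ,
\]
and call $\T$ \textbf{over-constrained} if $\Delta(\T)<0$.
\end{definition}

The expected number of solutions is $\Theta(n^{\Delta(\T)})$.

\subsection{Juntas and Noisy Parities}
A \textbf{noisy $w$-junta} is a source of independent examples $(x,y)$, where $x\in\{0,1\}^m$ is uniform and the law of $y\in\{0,1\}$ given $x$ depends on at most $w$ \emph{relevant} coordinates. For $T\subseteq[m]$ put
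\[
\widehat y(T)=\E\,(-1)^{y+\sum_{i\in T}x_i}.
\]
This is zero unless all coordinates in $T$ are relevant.

To prove Theorem \ref{th-main}, it is enough to find, for constants $w$ and $\xi>0$, a list that contains every $T$ with $|\widehat y(T)|\ge\xi$ and no $T$ with $\widehat y(T)=0$. For a parity with noise rate $\eta$, take $\xi=1-2\eta$. For a noiseless junta, take $\xi=2^{-w}$. The union of the listed sets is then the set of relevant coordinates, and the truth table can be read from further examples.

\section{A Reduction from Random Constraint Problems to $G(n,p)$}
In this section we build a graph $H$ from a template, and a random graph $G$ from a set of tables. Random tables produce exactly $G(n,p)$, and solutions correspond to copies of $H$.

\subsection{General Idea}
A graph with $v$ vertices and $e$ edges has about $n^{v-\alpha e}$ expected copies in $G(n,p)$. Since $\alpha$ is irrational, the numbers $v-\alpha e$ are dense in the real line, a fact that is central to the work of Shelah and Spencer \cite{SS}. So the copies of one suitable graph can play the elements of a domain, and the copies of another can play the entries of a table.

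Finer exponents require larger gadgets. We therefore need gadgets whose copies are pairwise disjoint, and can be listed in time $n^{O(1)}$, however large the gadgets are. Long rings of bounded width have both properties.

We must also write \emph{given} tables into the graph without changing its distribution. Each table gadget is attached to each of its variables by a single edge. We first expose only \emph{whether} such an edge into the domain exists. Its other endpoint is then still uniformly random, and we use this freedom to store one coordinate of a table entry.

\subsection{Details of the Reduction EMBED}
Let $B$ be a graph in which some vertices are called \emph{terminals}. For a set $S$ of vertices that spans $e(S)$ edges and contains $\tau(S)$ terminals, put
\[
\Delta(S)=|S|-\alpha e(S)-\alpha\tau(S).
\]
The last term pays for one further edge at each terminal. Write $\Delta(B)=\Delta(V(B))$.

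\begin{lemma}\label{lem-gadget}
There are constants $c_0\in(0,\alpha/24]$ and $C_0$, depending only on $\alpha$, with the following property. For every $r\ge0$ and every nonempty open interval $I\subseteq[-c_0,c_0]$, there is a graph $B$ with $r$ terminals such that
\begin{enumerate}
\item $\Delta(B)\in I$;
\item $\Delta(S)\ge5c_0$ for every nonempty proper subset $S$ of $V(B)$;
\item in some ordering of $V(B)$, every initial segment $S$ has $\Delta(S)\le C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let
\[
h=\min(\alpha,1-\alpha)/4,\qquad c_0=h/6,\qquad b=2\lceil2/\alpha\rceil+2,
\]
and let $J=[h,h+\alpha/2)\subseteq[h,\alpha-h]$. Starting from $f_0=h+\alpha/4$, we define integers $d_i$ and reals
\begin{equation}\label{eq-flow}
f_i=f_{i-1}+\alpha-1+d_i\alpha/2 .
\end{equation}

An \emph{ordinary} step takes the least $d_i\ge0$ for which $f_i\ge h$. Then either $f_i\in J$, or $d_i=0$ and $f_i=f_{i-1}-(1-\alpha)$. So ordinary steps bring the sequence into $J$ and keep it there. On $J$ they act as the rotation by $-1$ modulo $\alpha/2$. As $\alpha$ is irrational, they visit every open subinterval of $J$ infinitely often.

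A \emph{special} step is allowed when $f_{i-1}<2h$, and takes the least $d_i\ge2$ for which $f_i\ge h$. Then either $f_i\in J$, or $d_i=2$ and $f_i<2h+2\alpha-1\le\alpha-h$. In all cases
\[
h\le f_i\le\alpha-h,\qquad d_i\le\lceil2/\alpha\rceil .
\]
Make $r+1$ special steps, with ordinary steps between them as needed. Then make ordinary steps up to an index $L\ge3$ with $b(f_0-f_L)\in I$.

The graph $B$ has vertex set $[L]\times[b]$. For each $j$, the vertices $(1,j),\dots,(L,j)$ form a cycle. On the layer $\{i\}\times[b]$ we place a further graph, as follows.
\begin{itemize}
\item For an ordinary step, take any $d_i$-regular graph. One exists because $b$ is even and $d_i<b$.
\item For the first special step, take a connected $d_i$-regular circulant graph. This makes $B$ connected.
\item For each other special step, make one vertex of the layer a terminal. Take a $(d_i-2)$-regular graph, and add a cycle through the $b-1$ other vertices that uses none of its edges. Such a cycle exists by Dirac's theorem, since $b-d_i\ge(b-1)/2$.
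\end{itemize}

Now divide a charge of $\alpha$ for each edge between its endpoints. An edge within a layer charges $\alpha/2$ to each end. An edge from layer $i<L$ to layer $i+1$ charges $\alpha-f_i$ to the former and $f_i$ to the latter. An edge from layer $L$ to layer $1$ charges $\alpha-f_0$ and $f_0$. A terminal is charged a further $\alpha$, which replaces its two missing layer edges.

By (\ref{eq-flow}), every vertex has total charge $1$, except that those of layer $L$ have charge $1-(f_0-f_L)$. Hence
\[
\Delta(S)=(f_0-f_L)\,|S\cap\text{layer }L|
+\sum_{\text{edges leaving }S}(\text{charge to the end in }S).
\]
For $S=V(B)$ this gives the first claim. The first term is always at least $-c_0$. If $S$ is nonempty and proper, then some edge leaves it and contributes at least $h=6c_0$, which gives the second claim. If the vertices are ordered by layers, at most $b^2+3b$ edges leave any initial segment, which gives the third.
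\end{proof}

We call a graph with properties 2 and 3 a \emph{gadget}.

\begin{definition}
A template is \textbf{admissible} if $\beta_u<c_0$ for all $u$, if $\gamma_e<\sum_{u\in e}\beta_u<c_0$ for all $e$, and if there are
\begin{enumerate}
\item gadgets $D_u$ without terminals such that $\Delta(D_u)=\beta_u$;
\item gadgets $B_e$ with terminals $t_{e,u}$, $u\in e$, such that $\Delta(B_e)=-\gamma_e$.
\end{enumerate}
Choose a vertex $r_u$ in each $D_u$. The \textbf{pattern} $H$ of the template is the disjoint union of all these gadgets, together with the edges $t_{e,u}r_u$.
\end{definition}

By Lemma \ref{lem-gadget}, the exponents for which gadgets exist are dense in $(0,c_0)$. By construction,
\begin{equation}\label{eq-excess}
v(H)-\alpha e(H)=\Delta(\T).
\end{equation}

Let $k=v(H)$. The reduction chooses disjoint classes $V_z\subseteq[n]$, $z\in V(H)$, each of size $\lfloor n/k\rfloor$. A copy of a subgraph of $H$ is \textbf{aligned} if it maps each vertex $z$ into $V_z$. Put
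\[
N_u=\lfloor n/k\rfloor^{v(D_u)}p^{e(D_u)},\qquad
\rho_e=\lfloor n/k\rfloor^{v(B_e)}p^{e(B_e)+|e|}.
\]
These are at most $n^{\beta_u}$ and $n^{-\gamma_e}$ respectively, and smaller by a factor of at most $(2k)^k$.

The reduction is Algorithm \ref{alg}. We call the information exposed in Lines 1--3 the \textbf{skeleton}. Copies are listed by extending partial copies one vertex at a time, in the ordering of Lemma \ref{lem-gadget}. In Line 4 a terminal is mapped only to vertices $z$ with $\deg(z)\ge1$.

\begin{algorithm}[ht]
\caption{EMBED}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An admissible template and $n$; the tables are supplied in Line 6
\ENSURE A graph $G$ on $[n]$
\STATE Choose the classes uniformly at random. Sample, with probability $p$ each, all pairs other than those between a class $V_{t_{e,u}}$ and the class $V_{r_u}$.
\STATE List the aligned copies of each $D_u$. Let the \emph{domain} $U_u$ be the set of images of $r_u$.
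\STATE For each $z\in V_{t_{e,u}}$, sample its edges to $V_{r_u}\setminus U_u$, and sample only the number $\deg(z)$ of its neighbors in $U_u$.
\STATE List the \emph{slots} of each $e$, that is, the aligned copies of $B_e$ in which all terminals have $\deg\ge1$. Let $M_e$ be their number.
\STATE If the skeleton is not good, sample the rest of $G$ from its conditional distribution and return it.
\STATE For each $e$, receive a table $Z_e\subseteq\prod_{u\in e}U_u$. Order all the tuples of this product uniformly at random, subject to those of $Z_e$ coming first.
\STATE Draw $M_e$ independent uniform tuples. For each $j$, replace all occurrences of the $j$th distinct value by the $j$th tuple of the ordering. Call the resulting list $Y_e$.
\STATE Join the terminals of the $i$th slot of $e$ to the coordinates of the $i$th entry of $Y_e$. Give every other $z\in V_{t_{e,u}}$ a uniform set of $\deg(z)$ neighbors in $U_u$. Return $G$.
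\end{algorithmic}
\end{algorithm}

\begin{definition}
The skeleton is \textbf{good} if
\begin{enumerate}
\item the aligned copies of each $D_u$ are pairwise disjoint, the slots of each $e$ are pairwise disjoint, and every terminal of every slot has $\deg=1$;
\item $|U_u|=(1\pm\log^{-2}n)N_u$ and $M_e=(1\pm\log^{-2}n)\,\rho_e\prod_{u\in e}|U_u|$;
\item no listing ever holds more than $n^{C_0+1}$ partial copies.
\end{enumerate}
If the last bound is exceeded, EMBED goes to Line 5 at once.
\end{definition}

\subsection{Correctness and Time Complexity of EMBED}
For use in Appendix B, the next proposition allows the template to vary slowly with $n$.

\begin{proposition}\label{prop-embed}
Consider an admissible template with $k\le\sqrt{\log n}$, in which the numbers $\beta_u$ and $\theta_e=\sum_{u\in e}\beta_u-\gamma_e$ are bounded below by a positive constant.
\begin{enumerate}
\item EMBED runs in time $O(n^{C_0+3})$, and the skeleton is good with probability $1-n^{-\Omega(1)}$.
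\item Suppose that, given the skeleton, the tables contain their tuples independently, with equal probabilities within each table. Then $G\sim G(n,p)$, and $G$ is independent of the classes.
\item Suppose that the skeleton is good, and let $\sigma\in\prod_uU_u$. There is an aligned copy of $H$ that maps each $r_u$ to $\sigma_u$ if and only if $\sigma|_e$ occurs in $Y_e$ for every $e$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The time bound follows from the cap on partial copies. For the probability bound, note that factors $k^{O(k)}$ are $n^{o(1)}$.

The expected number of aligned copies of $D_u$ is $N_u=n^{\beta_u-o(1)}$. Two distinct aligned copies that meet do so in the image of a nonempty proper subset $S$. The expected number of such pairs is at most
\[
\sum_S n^{2\beta_u-\Delta(S)}\le n^{-3c_0+o(1)}.
\]
So the copies are pairwise disjoint with probability $1-n^{-\Omega(1)}$. Since disjoint potential copies appear independently, the variance of their number is at most $N_u+o(1)$. Chebyshev's inequality gives the estimate for $|U_u|$.

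Condition on domains that satisfy this estimate. They depend only on edges between the classes of the gadgets $D_u$. Each $z\in V_{t_{e,u}}$ independently has $\deg(z)\ge1$ with probability $(1-n^{-\Omega(1)})|U_u|p$. Hence
\[
\E M_e=(1-n^{-\Omega(1)})\,\rho_e\prod_{u\in e}|U_u|=n^{\theta_e-o(1)}.
\]
The expected number of pairs of distinct slots that meet is at most
\[
\sum_S n^{2\theta_e-\Delta(S)+o(1)}\le n^{-3c_0+o(1)},
\]
so disjointness and concentration follow as before. The expected number of slots having a terminal with $\deg\ge2$ is at most $n^{2c_0-\alpha+o(1)}$. The expected number of partial copies at any stage of a listing is at most $n^{C_0+c_0+o(1)}$. Markov's inequality and a union bound complete the proof of part 1.

2. Consider a true $G(n,p)$ conditioned on its skeleton. The neighborhoods in $U_u$ of the vertices $z\in V_{t_{e,u}}$ are independent uniform sets of the exposed sizes. If the skeleton is good, the terminals of the slots are distinct and each has one such neighbor. So the tuples seen by the slots are independent and uniform.

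It remains to check that the lists $Y_e$ have this law. By the symmetry of $Z_e$, the ordering in Line 6 is uniform. Line 7 keeps the pattern of repetitions of an independent uniform list, and assigns uniform distinct values to it. The result is again an independent uniform list. All of this holds for every choice of the classes.

3. In an aligned copy of $H$, the image of $r_u$ lies in $U_u$ and the image of $B_e$ is a slot. The only neighbors of the terminals of this slot in the domains are the coordinates of its entry of $Y_e$. Conversely, the copies of $D_u$ through the vertices $\sigma_u$, together with slots whose entries are $\sigma|_e$, form an aligned copy of $H$.
\end{proof}

The set of entries of $Y_e$ is an initial segment of the ordering, so it is either a subset or a superset of $Z_e$. On a good skeleton, its expected size is at least $(1-2\rho_e)M_e$, because each draw repeats an earlier one with probability at most $2\rho_e$.

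Say that $Z_e$ \textbf{fits} if $M_e\le|Z_e|\le(1+2/\log n)M_e$. The tuples of $Z_e$ are ordered uniformly, so we obtain the following.

\begin{lemma}\label{lem-fit}
Suppose that the skeleton is good, $\rho_e\le1/\log n$, and $Z_e$ fits. Then all entries of $Y_e$ lie in $Z_e$, and each given tuple of $Z_e$ occurs in $Y_e$ with probability $1-O(1/\log n)$.
\end{lemma}

We define two distributions of tables on a good skeleton. In \textbf{null tables}, $Z_e$ contains each tuple independently with probability $\rho_e'=(1+1/\log n)\rho_e$. In \textbf{planted tables}, we also choose $\sigma^*\in\prod_uU_u$ uniformly and add $\sigma^*|_e$ to each $Z_e$. By Chebyshev's inequality, both kinds fit with high probability. The second part of the next proposition is a change of measure of the kind used by Juels and Peinado \cite{JP}.

\begin{proposition}\label{prop-plant}
Fix an admissible template, and run EMBED on planted tables.
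\begin{enumerate}
\item The law of $G$ is within total variation distance $o(1)$ of $G(n,p)$ with a uniformly planted copy of $H$.
\item Suppose that an algorithm finds a copy of $H$ in $G(n,p)$ with probability at least $1/2$. Then, with probability $\Omega(n^{-\Delta(\T)})$, its output on $G$ maps each $r_u$ to $\sigma^*_u$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Q$ be the law of the whole execution on null tables. Let $X$ count the aligned copies of $H$. Then
\[
\mu=\E_QX=\prod_uN_u\prod_e\rho_e=\Theta(n^{\Delta(\T)}).
\]
Adding a tuple to a null table is the same as conditioning on its presence. So on good skeletons, the planted execution together with the event $\sigma^*=\sigma$ has density
\begin{equation}\label{eq-density}
\frac{\mathbf 1[\sigma|_e\in Z_e\text{ for all }e]}{\prod_u|U_u|\prod_e\rho'_e}
=\frac{1+o(1)}{\mu}\,\mathbf 1[\sigma|_e\in Z_e\text{ for all }e]
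\end{equation}
with respect to $Q$.

1. Restrict the planted execution to the event that the skeleton is good and each $\sigma^*|_e$ occurs in $Y_e$. This event has probability $1-o(1)$ by Lemma \ref{lem-fit}. By (\ref{eq-density}) and Proposition \ref{prop-embed}(3), the restricted measure has density at most $(1+o(1))X/\mu$. Now $X/\mu$ is the density obtained by planting a uniform aligned copy of $H$, and the classes are uniformly random. The claim follows.

2. Under $Q$, the graph is independent of the classes. So the algorithm outputs an aligned copy with probability at least $k^{-k}/2-o(1)$. With high probability the skeleton is good and the tables fit. In that case the images of the vertices $r_u$ form an assignment $\sigma$ with $\sigma|_e\in Z_e$ for all $e$. Integrating (\ref{eq-density}) at this $\sigma$ gives probability $\Omega(1/\mu)$.
\end{proof}

\section{Subgraph Algorithms Yield Learning Algorithms}
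In this section we turn examples into tables that are close to planted tables, and then prove Theorem \ref{th-main}.

Fix an integer $s\ge3$ and $\xi\in(0,1]$. Fix also an exponent $\beta\in(c_0/4,c_0/2)$ for which a gadget without terminals exists. It is important that $\beta$ does not depend on $s$ or $\xi$. Let
\[
t=\lceil2s^2/\xi\rceil,\qquad
\gamma_0=\beta\Big(\frac1s+\frac1t\Big),\qquad
\zeta=\frac{s^2}{s+t}\le\frac\xi2 .
\]
Then $\beta=(s-\zeta)\gamma_0$.

Our template has $s$ \emph{row} variables and $t$ \emph{column} variables, all with exponent $\beta$. Each pair of a row variable and a column variable is a constraint, with exponent $\gamma$. Thus $\Delta(\T)=st(\gamma_0-\gamma)$. By Lemma \ref{lem-gadget}, we can choose $\gamma$ on either side of $\gamma_0$ so that the template is admissible and
\begin{equation}\label{eq-choice}
\beta-(s-\xi)\gamma>0,\qquad
\beta-(s-1)\gamma>\gamma/3,\qquad
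|\Delta(\T)|<\gamma/10 .
\end{equation}
We use copies of one gadget for all variables and of another for all constraints. Write $N$ and $\rho$ for the common values of $N_u$ and $\rho'_e$.

\begin{lemma}\label{lem-sides}
The pattern $H$ is forbidden if $\gamma>\gamma_0$, and abundant if $\gamma<\gamma_0$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{eq-excess}). For the second, let $S\subseteq V(H)$ be nonempty. Split $|S|-\alpha e(S)$ among the gadgets that $S$ meets, counting the edge $t_{e,u}r_u$ with $B_e$.

A gadget $D_u$ contributes at least $\beta$. A gadget $B_e$ that is not contained in $S$ contributes at least $5c_0$. One that is contained in $S$ contributes $-\gamma$ if both of its vertices $r_u$ are in $S$, and at least $\alpha-\gamma>0$ otherwise.

Suppose that $S$ meets the gadgets of $i$ row variables and $j$ column variables. If $ij=0$, all contributions are positive. Otherwise their sum is at least
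\[
(i+j)\beta-ij\gamma\ge ij(\gamma_0-\gamma)>0. \qedhere
\]
\end{proof}

Fix a good skeleton, with row domains $U_1,\dots,U_s$, and hidden elements $v_i\in U_i$. An \textbf{array of bias $g$} assigns a bit to each element of the row domains. The sum of the $s$ hidden bits is even with probability $(1+g)/2$, and the array is uniform given the parity of this sum.

From independent arrays and a number $\phi\in[0,1]$ we build tables as follows. Let $\ell=\lfloor\log(1/\rho)\rfloor$. Independently for each element $a$ of each column domain:
\begin{enumerate}
\item With probability $\phi$, take $\ell$ fresh arrays of bias $g$. Otherwise take $\ell$ uniform arrays.
\item For each element $v$ of each row domain, toss a coin of bias $2^\ell\rho$. Put $(v,a)$ into the corresponding table if the coin comes up heads and all $\ell$ bits at $v$ are zero.
\end{enumerate}
If $g=0$, these are null tables.

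If $g>0$, the hidden elements have more common neighbors than usual, while any $s-1$ of them look exactly as before. The next proposition shows that the changes needed to keep them so are statistically invisible. Planted bicliques with corrected low-order statistics were used for low-degree lower bounds in \cite{BKS}.

\begin{proposition}\label{prop-tables}
Let $g\ge\xi$ and $\lambda=\ln(20t)$. There are $\phi\in\{2^{-j}:0\le j\le\log n\}$ and $\delta\in[\lambda/N,2\lambda/N]$, independent of the skeleton and the hidden elements, such that the tables above are within total variation distance $O(n^{-\gamma/6})$ of the following \textbf{marked tables}. Take null tables, mark each element $a$ of each column domain independently with probability $\delta$, and add the tuples $(v_1,a),\dots,(v_s,a)$ for every marked $a$.
\end{proposition}

\begin{proof}
In both distributions, distinct elements $a$ behave independently. The entries $(v,a)$ in which $v$ is not hidden are independent of everything else and have probability $\rho$. So we only need to compare the laws of the vector $z\in\{0,1\}^s$ that records which of $(v_1,a),\dots,(v_s,a)$ are present.

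Let $\nu$ be its law in our tables, and let $\pi$ be the product law with marginals $\rho$. In one array of bias $g$, the hidden bits all vanish with probability $(1+g)2^{-s}$. Therefore $\nu(\mathbf 1)=\rho^s+\delta$, where
\[
\delta=\phi\,\rho^s\big((1+g)^\ell-1\big).
\]
Since $\log(1+\xi)\ge\xi$, the value of $N\delta$ at $\phi=1$ is $\Omega(n^{\beta-(s-\xi)\gamma})$. This tends to infinity by (\ref{eq-choice}), and it is at most $N\le n$. So one of the allowed values of $\phi$ gives $\lambda\le N\delta\le2\lambda$.

Any $s-1$ coordinates have the same law under $\nu$ as under $\pi$. It follows that
\[
\nu(z)=\pi(z)+(-1)^{s-|z|}\delta .
\]
The law in the marked tables is $\nu'(z)=(1-\delta)\pi(z)+\delta\,\mathbf 1[z=\mathbf 1]$.

For $z\ne\mathbf 1$ we have $|\nu(z)-\nu'(z)|\le2\delta$ and $\nu'(z)=\Omega(\rho^{s-1})$. For $z=\mathbf 1$ the difference is $\delta\rho^s$, and $\nu'(\mathbf 1)\ge\rho^s$. Hence
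\[
\sum_z\frac{(\nu(z)-\nu'(z))^2}{\nu'(z)}=O\Big(\frac{\delta^2}{\rho^{s-1}}\Big).
\]
This bounds the relative entropy of $\nu$ with respect to $\nu'$. Summing over the $O(N)$ elements $a$ gives $O(1/(N\rho^{s-1}))$, which is $O(n^{-\gamma/3})$ by (\ref{eq-choice}). Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem-marked}
Run EMBED on marked tables whose hidden elements are independent and uniform.
\begin{enumerate}
\item $G$ contains $H$ with probability at least $0.95-o(1)$.
\item There is a constant $\varepsilon_0=\varepsilon_0(t)>0$ such that, on every good skeleton, marked tables are a mixture in which planted tables have weight at least $\varepsilon_0$. In that component the hidden elements are the row values of $\sigma^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
A column domain has no marked element with probability at most $e^{-\lambda}+o(1)$. So all column domains have one with probability at least $0.95-o(1)$. Choosing one in each gives a solution of the tables. The expected number of added tuples is bounded, so the tables fit with high probability. Part 1 now follows from Lemma \ref{lem-fit} and Proposition \ref{prop-embed}(3).

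For large $n$, each column domain has exactly one marked element with probability at least $\lambda e^{-2\lambda}/2$. Conditioned on this happening in all $t$ of them, the tables are planted tables.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-main}}]
Consider a noisy $w$-junta on $m$ variables, and a set $T$ with $|\widehat y(T)|\ge\xi$. We give a procedure that runs in time $m^{O(1)}$ and outputs $T$ with probability $m^{-O(1)}$, where both exponents are independent of $w$ and $\xi$. This is enough. We repeat the procedure, estimate $\widehat y$ on each output to within $\xi/4$, and keep the outputs whose estimates are at least $\xi/2$ in absolute value.

Sets of size at most 2 can be tried exhaustively. Otherwise we guess $s=|T|$ and the sign of $\widehat y(T)$. After complementing $y$ if necessary, we have $g=\widehat y(T)\ge\xi$. Use the template above, with $\gamma>\gamma_0$ for tasks (a) and (b), and $\gamma<\gamma_0$ for task (c). By Lemma \ref{lem-sides}, the assumed algorithm applies to its pattern $H$. Take $n=\lceil m^{2/\beta}\rceil$, so that the domains of a good skeleton have at least $m$ elements. Guess the value $\phi$ of Proposition \ref{prop-tables}.

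\emph{From examples to arrays.} We isolate one Fourier coefficient, in the spirit of \cite{FGKP}. Split the coordinates at random into groups $0,1,\dots,s$, and discard group $0$. With probability at least $(s+1)^{-w}$, each of the groups $1,\dots,s$ contains exactly one element of $T$ and no other relevant coordinate. Assume that this happens, and keep the groups fixed.

In each run of EMBED, map group $i$ into $U_i$ by a fresh uniform injection. The images $v_i$ of the elements of $T$ are independent and uniform. Given an example $(x,y)$, write the bits of $x$ at their images, and write uniform bits at the other elements of the row domains. Choose $(z_1,\dots,z_s)\in\{0,1\}^s$ uniformly subject to $\sum_iz_i=y$ modulo 2, and add $z_i$ to all bits of $U_i$.

The hidden bits are now uniform given their sum, which is $y+\sum_{i\in T}x_i$ modulo 2. The other bits are uniform and independent of them. So we have an array of bias $g$. From such arrays we build the tables, and EMBED returns a graph $G$.

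\emph{Task (c).} Run the search algorithm on $G$, and output the coordinates that correspond to the images of the vertices $r_u$ of the row variables. By Proposition \ref{prop-tables}, Lemma \ref{lem-marked}(2) and Proposition \ref{prop-plant}(2), this is $T$ with probability at least
\[
\Omega(n^{-\Delta(\T)})-O(n^{-\gamma/6}).
\]
Since $\Delta(\T)<\gamma/10$, this exceeds $1/n$ for large $n$.

\emph{Tasks (a) and (b).} In case (a), say that a run accepts if the refuter gives up. It must give up whenever $G$ contains $H$. So by Proposition \ref{prop-tables} and Lemma \ref{lem-marked}(1), the run accepts with probability at least $0.95-o(1)$. On $G(n,p)$ it accepts with probability at most $1/2$.

In case (b), the detector accepts $G$ with probability at least $\varepsilon_0/2-o(1)$, by Proposition \ref{prop-tables}, Lemma \ref{lem-marked}(2) and Proposition \ref{prop-plant}(1). It accepts $G(n,p)$ with probability $o(1)$. In both cases the gap is at least a positive constant that depends only on $s$ and $\xi$.

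Now replace coordinate $j$ of every example by a fresh uniform bit. If $j\notin T$, the law of the arrays does not change. If $j\in T$, the arrays become uniform, so $G\sim G(n,p)$ by Proposition \ref{prop-embed}(2). Estimating the acceptance probability from $O(\log m)$ runs for each $j$, and once without any replacement, identifies $T$ with high probability.

All the guesses are right with probability $\Omega(1/\log m)$. The exponent of the running time depends only on $\beta$, on $C_0$, and on the exponent of the assumed algorithm. This proves the theorem.
\end{proof}

\section{Discussions}
If juntas or noisy sparse parities cannot be learned in fixed-parameter time, then the tractability results of \cite{Gao,FFH} are not explained merely by the distribution being independent of the parameter. On $G(n,n^{-\alpha})$ with irrational $\alpha\in(0,1)$, cliques are easy and general subgraphs are hard. Since $\alpha$ can be arbitrarily close to 1, the exponent in Grohe's bound $p\le n^{-1+o(1)}$ is then best possible, even for existential sentences on uncolored graphs.

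Several questions remain. First, our proof does not cover rational $\alpha$. In that case the numbers $v-\alpha e$ form a discrete set, whereas Section 4 needs constraint exponents that tend to zero as $s$ grows. Second, our forbidden graphs exceed the density $1/\alpha$ only slightly, so we obtain no constant-factor hardness of approximation. Third, the weighted 2-CNF formulation in Section 2 uses two weights. The challenge of \cite{Gao}, read as asking for a single weight and a distribution independent of $k$, is not settled here. Finally, we do not know whether hardness can be derived from $\mathrm{FPT}\ne\mathrm{W}[1]$ alone.

\newpage
\section{Appendix A - Completeness for Random Constraint Problems}
Call a template \textbf{normalized} if $\beta_u\le1$ for all $u$ and $\sum_{u\in e}\beta_u\le1$ for all $e$. Its instances of size $n$ can then be written with $O(n)$ bits. Every template can be normalized by rescaling its exponents.

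\begin{theorem}\label{th-complete}
For every irrational $\alpha\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item Refuting a forbidden graph $H$ in $G(n,n^{-\alpha})$ is fixed-parameter tractable, with parameter $H$.
\item Refuting that some $k$ vertices of $G(n,n^{-\alpha})$ span more than $k/\alpha$ edges is fixed-parameter tractable, with parameter $k$.
\item Refuting random instances of normalized over-constrained templates is fixed-parameter tractable, with the template as parameter.
\end{enumerate}
\end{theorem}

Statement 3 does not mention $\alpha$ and does not bound the arity of the constraints. The theorem is thus an analogue, for these distributions, of the reduction of WEIGHTED $d$-SAT to a problem on graphs \cite{DF}. We first amplify the success probability by hiding an instance inside a larger one, as in \cite{HS}.

\begin{lemma}\label{lem-amp}
If statement 3 holds with success probability $1/3$, then it holds with success probability $1-n^{-\Omega(1)}$, where the implied constant depends on the template.
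\end{lemma}

\begin{proof}
Given a template, take the exponents $(\beta_u+\varepsilon)/2$ and $\gamma_e/2$. For small $\varepsilon>0$ the new template is normalized and over-constrained. Its instance of size $n^2$ contains $R=\lfloor n^\varepsilon/2\rfloor$ independent instances $I_1,\dots,I_R$ of the old template, on disjoint subdomains.

Let $q_i(I)$ be the probability that the large instance is refuted given $I_i=I$. The centered variables $q_i(I_i)$ are projections of the success indicator onto orthogonal subspaces, so their variances sum to at most 1. Hence $q(I)=R^{-1}\sum_iq_i(I)$ has mean at least $1/3$ and variance at most $1/R$. So $q(I)\ge1/4$ with probability $1-O(1/R)$.

Given $I$, place it at a random position, sample the rest of the large instance, and run the refuter. Repeat this $\lceil\log^2n\rceil$ times. Any refutation of a large instance refutes $I$.
\end{proof}

We also use color coding \cite{AYZ}. For fixed $k$ one can construct, in time $O(n^2)$, a family of $O(\log n)$ maps $\chi:[n]\to[k]$ such that every sequence of $k$ distinct elements is mapped to $(1,\dots,k)$ by one of them.

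\begin{proof}[Proof of Theorem \ref{th-complete}]
Clearly 2 implies 1.

Assume 1, and consider an instance of size $n$ of a normalized over-constrained template. If $\gamma_e>\sum_{u\in e}\beta_u$ for some $e$, that table is empty with high probability and we are done. Otherwise put $\kappa=c_0/2$ and $n'=\lceil n^{1/\kappa}\rceil$. By Lemma \ref{lem-gadget}, we can choose $\beta'_u>\kappa\beta_u$ and $0<\gamma'_e<\kappa\gamma_e$ so that these exponents form an admissible, over-constrained template. Its pattern $H$ is forbidden by (\ref{eq-excess}).

Run EMBED for this template on $n'$ vertices. On a good skeleton, each $U_u$ is larger than the given domain. Identify that domain with a subset of $U_u$, and extend each table to $\prod_{u\in e}U_u$ by including new tuples independently with probability $n^{-\gamma_e}$. Then $G\sim G(n',n'^{-\alpha})$.The extended table $Z_e$ has expected size $o(M_e)$, whereas $Y_e$ has $(1-o(1))M_e$ distinct entries with high probability. So with high probability the skeleton is good and every $Y_e$ contains $Z_e$. We check this and give up if it fails. If it holds, every solution of the given instance yields a copy of $H$, so a refutation of $H$ refutes the instance. The success probability is at least $1/2-o(1)$, and Lemma \ref{lem-amp} gives 3.

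Assume 3. For each forbidden graph $H$ on $[k]$ and each map $\chi$ of the color-coding family, form an instance with domains $\chi^{-1}(i)$ and one constraint for each edge of $H$. Its tables are the edges of $G$ between the domains. Pad every domain to size $n$, using fresh random entries. The result is a random instance of size $n^2$ of the normalized over-constrained template with exponents $1/2$ and $\alpha/2$.

By Lemma \ref{lem-amp}, all these $O(\log n)$ instances are refuted with high probability. This certifies that $G$ contains no forbidden graph on $k$ vertices, which proves 2.
\end{proof}

Recall the model $\mathcal F^{n,p}_{k,d}(d')$ of \cite{Gao}, with $1\le d'<d$. Each set of $d$ variables independently receives a clause with probability $c\ln n/n^{d-d'}$. The clause is uniform among the $a_d$ clauses on this set that have at least $d'$ negated literals.

\begin{corollary}
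Suppose that the statements of Theorem \ref{th-complete} hold. For each $d$ there is a constant $C$ such that, whenever
\[
c\binom{k}{d'}>k\,a_d\,(d-d')!\,,
\]
the existence of a satisfying assignment of weight $k$ in this model can be refuted with high probability in time $O(n^C)$.
\end{corollary}

\begin{proof}
Split the variables into $K$ nearly equal blocks, where $K$ is a large constant. For each union $W$ of $k$ blocks and each map $\chi$ of the color-coding family, take the domains $W\cap\chi^{-1}(i)$. Allow a tuple from $d'$ distinct domains unless the formula has a clause whose negated variables are exactly this tuple and whose positive variables all lie outside $W$. A satisfying assignment of weight $k$ gives a solution for some pair $(W,\chi)$.

Distinct tuples depend on distinct $d$-sets, so they are allowed independently. Each is allowed with probability $n^{-\gamma_1+o(1)}$, where
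\[
\gamma_1=\frac{c\,(1-k/K)^{d-d'}}{a_d\,(d-d')!}.
\]
For large $K$ there is $\gamma<\gamma_1$ with $\gamma\binom{k}{d'}>k$. Pad the domains to size $n$, and add random tuples to raise the density to $n^{-\gamma}$. We obtain random instances of size $n^{d'}$ of a normalized over-constrained template. By Lemma \ref{lem-amp}, all $O(\log n)$ of them are refuted with high probability.
\end{proof}

\section{Appendix B - A Slowly Growing Parameter}
Call $\alpha$ \textbf{Diophantine} if, for some constant $A$, the distance from $j/\alpha$ to the nearest integer is at least $j^{-A}/A$ for all $j\ge1$. Almost every $\alpha$ is Diophantine, and so is every algebraic irrational.

For such $\alpha$, the probability that some $k$ vertices of $G(n,p)$ span more than $k/\alpha$ edges is at most
\[
n^k2^{k^2}p^{\lceil k/\alpha\rceil}\le2^{k^2}n^{-\alpha k^{-A}/A}.
\]
This is $o(1)$ for $k\le(\log n)^\varepsilon$ when $\varepsilon$ is small.

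In the learning with errors problem (LWE) in dimension $D$, we receive samples $(b,\langle b,r\rangle+e)$ modulo $q$ and must distinguish them from uniform samples. Here $r\in\mathbb Z_q^D$ is a uniform secret, and each $b\in\mathbb Z_q^D$ is uniform. We take a prime $q\in[D^6,2D^6]$ and rounded Gaussian errors $e$ of standard deviation $D$. These parameters lie in the range of Regev's quantum reduction from worst-case lattice problems \cite{Reg}. LWE has previously been used to hide sparse relations in \cite{GVV} and to prove hardness of learning juntas of growing size in \cite{Var}.

\begin{theorem}\label{th-lwe}
Let $\alpha\in(0,1)$ be Diophantine and let $\varepsilon>0$. Suppose that a single algorithm, with input $(G,k)$ and running time $2^{k^{O(1)}}n^{O(1)}$, is a refuter on $G(n,n^{-\alpha})$ for ``some $k$ vertices span more than $k/\alpha$ edges'', for all large $n$ and all $k\le(\log n)^\varepsilon$. Then for some $\eta>0$, LWE with the parameters above can be solved with $2^{O(D^{1-\eta})}$ time and samples.
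\end{theorem}

\begin{proof}
\emph{The template.} Let $\beta$ be as in Section 4. For a small constant $\eta>0$ put
\[
n=2^{\lceil D^{1-\eta}\rceil},\qquad s=\lceil D^{2\eta}\rceil,\qquad t=4s^2 .
\]
Use $s$ row variables and $t$ column variables as before, with a constraint exponent $\gamma$ such that
\[
s-1/3<\beta/\gamma<s-1/4 .
\]
Since $st/(s+t)>s-1/4$, the pattern $H$ is forbidden.

The interval allowed for $\gamma$ has length $\Omega(s^{-2})$. The rotation in Lemma \ref{lem-gadget} reaches any interval of this length within $s^{O(1)}$ steps. Indeed, by Dirichlet's theorem, some $j=O(s^2)$ steps produce a displacement smaller than that length. By the Diophantine condition this displacement is at least $s^{-O(1)}$, so $s^{O(1)}$ repetitions of these $j$ steps go around the circle.

Thus $k=v(H)=s^{O(1)}$, with an exponent that depends only on $\alpha$. Choose $\eta$ so small that, for large $D$,
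\[
k\le(\log n)^{\min(\varepsilon,1/10)}
\]
and the refuter runs in time $n^{O(1)}$. Note that $st\le k$. Proposition \ref{prop-embed} and Lemma \ref{lem-fit} apply. Fix a good skeleton, and define $N$ and $\rho$ as in Section 4.

\emph{The tables.} Give each element $v$ of the row domains a uniform label $b_v\in\mathbb Z_q^D$. An \emph{LWE array} consists of the values $x_v=\langle b_v,r\rangle+e_v$, with a fresh secret and fresh errors. Let
\[
I=\{-D^4,\dots,D^4\}\subseteq\mathbb Z_q,\qquad
\omega=|I|/q=\Theta(D^{-2}),
\]
and let $\ell$ be the largest integer with $\omega^\ell\ge\rho$.

For each element $a$ of each column domain take $\ell$ arrays. Put $(v,a)$ into its table if all $\ell$ values at $v$ lie in $I$ and an independent coin of bias $\rho\omega^{-\ell}$ comes up heads. Uniform arrays give null tables, so the refuter then succeeds on the output of EMBED with probability at least $1/2$. We show that with LWE arrays the output contains $H$ with high probability.

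\emph{A hidden relation.} For distinct tuples $(v_1,\dots,v_s)\in U_1\times\dots\times U_s$, the events $\sum_ib_{v_i}=0$ are pairwise independent and have probability $q^{-D}$. The number of tuples is $2^{\Omega(D^{1+\eta})}$, which is much larger than $q^D$. So the number with zero sum is concentrated around its mean.

Given a zero sum, the first $s-1$ labels are linearly dependent with probability at most $q^{s-D}$. Hence, with high probability, some tuple has zero sum and has its first $s-1$ labels independent. Also with high probability, all labels are nonzero and all errors have absolute value at most $D^2$. Fix such labels, errors and a tuple. The secrets and coins remain random.

In each array, $x_{v_1},\dots,x_{v_{s-1}}$ are independent and uniform, and $x_{v_s}$ differs from the negative of their sum by at most $sD^2\le D^4/2$. A sum of $s-1$ independent uniform integers from $I$ has a symmetric unimodal law on fewer than $2sD^4$ points. So its absolute value is at most $D^4/2$ with probability at least $1/(3s)$. Therefore all $s$ values lie in $I$ with probability at least
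\[
\omega^{s-1}/(3s)\ge\omega^{s-1/2}.
\]

It follows that, independently for each $a$, all of $(v_1,a),\dots,(v_s,a)$ are in the tables with probability at least
\[
\rho^s\omega^{-\ell/2}\ge\rho^{s-1/2}\omega^{1/2}.
\]
Since $\beta-(s-1/2)\gamma>\gamma/6=\Omega(1/s)$, the expected number of such $a$ in each column domain is at least
\[
n^{\gamma/6}(2k)^{-O(ks)}\,\omega^{1/2}\ge2^{\sqrt{\log n}}
\]
for large $D$. So with high probability every column domain contains one, and the tables have a solution.

Each entry of a table is present with probability exactly $\rho$, because the labels are nonzero. Distinct elements $a$ contribute independently, and each contributes $O(N)$ entries. The variance of $|Z_e|$ divided by the square of its mean is therefore $O(1/(\rho N))=n^{-\Omega(1)}$. So all tables fit with high probability.

By Lemma \ref{lem-fit}, the $st=o(\log n)$ tuples of the solution all occur in the lists with high probability. Then $G$ contains $H$, and the refuter must give up.

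\emph{Conclusion.} We have distinguished fewer than $n$ LWE arrays with common labels from uniform arrays, with advantage $1/2-o(1)$ and in time $n^{O(1)}$. A hybrid argument over the arrays gives advantage $\Omega(1/n)$ for a single secret. Shifting the secret by a uniform vector and using fresh samples makes repetitions of this test independent. So $n^{O(1)}$ repetitions solve LWE with high probability, and $n^{O(1)}=2^{O(D^{1-\eta})}$.
\end{proof}

\renewcommand{\refname}{Additional Reference}
\end{document}
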